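# The Approximation Threshold for Forcing Facilities Open

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a metric facility location instance with non-uniform fixed costs, an optimal solution, and a set $X$ of facilities that must now be open. This paper determines how well the constrained optimum can be approximated. There is an explicit constant $\beta^*=1.2896\ldots$ such that, for every $\varepsilon>0$, ratio $\beta^*-\varepsilon$ is NP-hard, while a randomized polynomial-time algorithm achieves expected ratio $\beta^*+\varepsilon$. The hard instances force a number of facilities that depends only on $\varepsilon$. For a single forced facility, the threshold lies between $1.2886$ and $1.2897$. For algorithms that read a vanishing fraction of the distances, the best ratios are exactly $3/2$ for opening one facility and $3$ for closing one.

## 1 Introduction

An optimal plan often has to absorb decisions made elsewhere, such as a commitment to use certain warehouses. The old optimum should help in computing the new plan, and it is natural to ask exactly how much.

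Bent, Katriel, and Van Hentenryck [3] formalized this task as the sub-optimality approximation problem. For metric $k$-medians, they showed that one swap gives ratio 3 when a facility is forced open and ratio 5 when it is forced closed. They noted that their results carry over to facility location with uniform fixed costs, and asked about non-uniform costs.

This paper answers that question and finds the limits of such results. First, it proves that forcing a set of facilities open is NP-hard to approximate within any constant below $\beta^*=1.2896\ldots$, even with an optimal solution in hand. One forced facility already gives hardness $1.2886$ (Theorem 3). Second, it matches $\beta^*$, up to any $\varepsilon>0$, with a randomized polynomial-time algorithm (Theorem 1). For comparison, the threshold for solving facility location from scratch is $\alpha^*=1.463\ldots$ [10, 11, 13]. Third, it gives linear-time repairs of ratio $3/2$ for opening one facility and $3$ for closing one, and shows that beating either requires reading a constant fraction of the distances (Theorems 2 and 4).

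Sections 2 and 3 define the problem and place it in context. Sections 4 and 5 give the algorithms. Section 6 proves the lower bounds and can be read directly after Section 2.

## 2 Sub-Optimality Approximations for Facility Location

**Definition 1.** *A metric facility location instance has facilities $F$ with fixed costs $f_i\ge0$, customers $S$, and a metric $c$ on $F\cup S$. Points may coincide. A nonempty set $Q\subseteq F$ costs*
$$W(Q)=f(Q)+\sum_{s\in S}c(s,Q),\qquad\text{where } f(Q)=\sum_{i\in Q}f_i .$$

**Definition 2 (The Opening Problem).** *The input is an instance, an optimal solution $A$, and a nonempty set $X\subseteq F$. Let $B$ be a cheapest solution containing $X$. A $\beta$-approximation is a set $Q\supseteq X$ with $W(Q)\le\beta W(B)$.*

The case $|X|=1$ is the one considered in [3]. In the *closing problem*, one facility of $A$ is forbidden instead.

**Definition 3 (The Threshold).** *For $0<u<1$, put*
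$$q=u^2,\quad \Gamma=\ln\frac1q,\quad \kappa_1=\frac{2(1-u)}{1+q},\quad \kappa_2=\kappa_1(2-\kappa_1),\quad w=q\kappa_1^2 .$$
*Fix a root $u\in(0.5032,\,0.5033)$ of*
$$\frac{\Gamma-1}{2q}+\frac{\kappa_2\Gamma}{2}-\kappa_1(1-u)=1, \tag{1}$$
*and let $\Lambda=1+\frac1{2q}+\frac{\kappa_2}2$ and $\beta^*=1+1/\Lambda$.*

The left side of (1) is about $1.0010$ and $0.9999$ at the two endpoints, so a root exists. Numerically, $q\approx0.2533$, $\Gamma\approx1.3732$, $\kappa_1\approx0.7926$, $\kappa_2\approx0.9570$, $w\approx0.1591$, and $\Lambda\approx3.4525$.

Throughout, $z^+=\max(z,0)$, and $[P]$ is 1 if $P$ holds and 0 otherwise.

## 3 Applications

**Solution Repair** The opening problem is a reoptimization problem. A standard recipe in that area returns the better of a patched solution and a fresh one [1]. Here the candidates are $A\cup X$ and the output of the $\alpha^*$-approximation of [11] with $X$ made free. This gives $2-1/\alpha^*=1.316\ldots$. I know of no better earlier ratio, and of no earlier inapproximability bound for opening.

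Two neighboring problems behave differently. With uniform fixed cost $f$, opening one facility $x$ has an approximation scheme: either $f\le\varepsilon W(B)$ and $A\cup\{x\}$ suffices, or $|B|<1/\varepsilon$ and $B$ is found by enumeration. Closing, in contrast, retains the threshold $\alpha^*$. Indeed, all customer-facility distances in the hard instances of [10] are 1 or 3. A new free facility at distance 1 from every customer is therefore optimal, and closing it restores the instance.

**Approximate Filtering** A use proposed in [3] is to discard values that occur in no sufficiently good solution. Theorem 3 limits this use. Given an optimum, it is NP-hard to distinguish a facility that belongs to some optimal solution from one whose use raises the cost by more than 28%.

## 4 The Opening Problem

The algorithm returns the cheapest of several candidates. One of them is $X$ itself, so assume that $B'=B\setminus X$ is nonempty. For a customer $s$, whose index is usually omitted, let $y$ be its facility in $A$, and write
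$$a=c(s,A),\quad b=c(s,B),\quad r=c(s,X),\quad D=c(y,X),\quad H=c(y,B').$$
Then $b\le r$ and $r-a\le D\le r+a$. If $b<r$, then also $H\le a+b$.

The second candidate is $A\cup X$. Since $W(A)\le W(B)$,
$$W(A\cup X)-W(B)\le f(X)-\sum_s(a-r)^+ . \tag{2}$$

The other candidates use three more quantities for each customer:
$$\delta=(r-3a)^+,\qquad \hat b=\max\{\min(a,b),\,b-\delta\},\qquad g(d)=\min\{d+2\max(d,a),\ r+2\delta\}.$$
The algorithm can compute $\delta$ and the nondecreasing function $g$. We always have $\min(a,b)\le\hat b\le b\le\hat b+\delta$. If $b\le r-2a$, then $\hat b=\min(a,b)$ and $g(b)=b+2\max(a,b)$. If $b\ge r-2a$, then $\hat b=b-\delta$ and $g(b)=r+2\delta$. In both cases,
$$3b-g(b)=2(\hat b-a)+(b+2a-r)^+ . \tag{3}$$

**Fractional Extensions** A *fractional extension* of a nonempty set $Q$ has openings $v\in[0,1]^F$. Each customer assigns amounts $0\le\xi_i\le v_i$, of total $\nu\le1$, to facilities strictly nearer than $Q$. The remaining $1-\nu$ goes to $Q$.

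This defines a distribution of the customer's connection distance $d$. Write $\langle\cdot\rangle$ for averages under it, and $t(z)$ for the mass at distance at most $z$. Thus $\langle d\rangle=\int_0^\infty(1-t(z))\,dz$. Any objective of the form $\gamma\sum_if_iv_i+\sum_s\langle\psi_s(d)\rangle$ can be minimized by linear programming, and $B'$ provides a feasible integral solution.

To *sample at rate* $\gamma$ is to open each facility $i$ independently with probability $1-e^{-\gamma v_i}$. Its expected fixed cost is at most $\gamma\sum_if_iv_i$.

Irrational constants and intermediate fractional values are truncated to polynomially many bits. The resulting additive errors are exponentially small and are omitted. They are harmless because $A\cup X$ is optimal when $W(B)=0$.

**Dropping and Augmenting** For $0<p\le1$, algorithm $\mathrm{Drop}(p)$ gives each customer the weight
$$\omega=p(r-a)^++(1-p)\delta .$$
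It keeps a facility of $A$ when its fixed cost is less than the total weight of its customers. Let $Q$ consist of $X$ and the kept facilities, and let $\gamma=\ln(1/p)$. The algorithm finds the fractional extension of $Q$ minimizing $\gamma\sum_if_iv_i+(1-p)\sum_s\langle d\rangle$, and adds to $Q$ a sample at rate $\gamma$. This last step is a randomized form of the augmentation of [6, 10].

**Proposition 1.** [Dropping] *Let $\kappa\ge0$, and suppose that $\kappa\le1$ or $p=1$. The expected cost of $\mathrm{Drop}(p)$ is at most $W(B)+\gamma f(B')+\sum_s e_s$, where*
$$e_s=\begin{cases}(1-p)(\hat b-a)+p(r-a)^+\,[\,r-a\le\kappa(a+b)\,]&\text{if } b<r,\\ H\,[\,\kappa H<D\,]&\text{if } b=r.\end{cases}$$

*Proof.* Let $\ell=c(s,Q)$. For $z<\ell$, the final distance of $s$ exceeds $z$ with probability at most $e^{-\gamma t(z)}\le p+(1-p)(1-t(z))$. Its expectation is thus at most $p\ell+(1-p)\langle d\rangle$. Comparing the optimal extension with $B'$ bounds the expected cost by
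$$f(Q)+\gamma f(B')+\sum_s\big(p\ell+(1-p)\min(\ell,b)\big).$$
Put $\pi=p\min(a,r)+(1-p)\hat b$. The summand is at most $\pi$ if $y$ is kept. Otherwise it is at most $pr+(1-p)b\le\pi+\omega$. By the rule for keeping facilities, every $Z\subseteq A$ therefore gives the upper bound
$$f(X)+f(A\setminus Z)+\gamma f(B')+\sum_s\big(\pi+\omega[y\in Z]\big).$$

Take $Z=\{i\in A: c(i,X)\le\kappa\,c(i,B')\}$, and let $n_s=c(s,B'\cup Z)$. Since $W(A)\le W(B'\cup Z)$,
$$f(A\setminus Z)\le f(B')+\sum_s(n_s-a).$$
It remains to check that $\pi+\omega[y\in Z]+n_s-a-b\le e_s$. Note that $\pi-a\le(1-p)(\hat b-a)$.

- If $b<r$ and $y\notin Z$, use $n_s\le b$.
- If $b<r$ and $y\in Z$, then $r-a\le D\le\kappa(a+b)$ and $n_s-b\le-(b-a)^+$. It suffices that $(1-p)\delta\le(b-a)^+$. This is trivial for $p=1$, and for $\kappa\le1$ it follows from $r-3a\le b-a$.
- If $b=r$ and $y\notin Z$, use $\pi\le r$ and $n_s\le a+H$.
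- If $b=r$ and $y\in Z$, use $\pi+\omega=r$ and $n_s\le a$. □

**Rebuilding** The last candidate rounds a fractional extension of $X$ in one of two ways. Balancing two algorithms over the distance distributions of the customers is an idea from [4, 12].

The first rounding uses one step of the procedure of Hajiaghayi, Mahdian, and Mirrokni [11], which builds on [5, 13]. Let
$$\mathcal A(\theta)=1+2\int_0^1(1-e^{-z\theta})\,dz .$$
This function is increasing and concave, with $\mathcal A(0)=1$ and $\mathcal A(1)=1+2/e$. Let $\mathcal A_\theta$ be its tangent at $\theta$. Consider a customer with assignment $\xi\le v$ of mass $\nu\le1$ and cost $V=\sum_i\xi_ic(s,i)$, and with a backup distance $\ell\ge0$. Its *potential* is $\mathcal A_\theta(\nu)V+(1-\nu)\ell$.

**Lemma 1** ([11], Section 3.2 and Corollary 3.6). *Let $Y=\sum_iv_i\ge1$, $\theta\in[0,1]$, and $\eta>0$. One can compute numbers $\mu_{ji}\in[0,1]$ on the support of $v$, with $\mu_{ii}=1$ and $\sum_jv_j\mu_{ji}=1$, that have the following property. Open one facility, choosing $j$ with probability $v_j/Y$. Multiply each $v_i$ and $\xi_i$ by $1-\mu_{ji}$, replace $\ell$ by $\min(\ell,c(s,j))$, and retain the prefix of the assignment, in order of distance, of least potential. Then each customer's potential increases in expectation by at most $(K(\theta)(\nu-\theta)+2\eta)V/Y$, where $K$ depends only on $\theta$.*

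In [11] the process starts from $\nu=1$. The one-step bound covers every $\nu\le1$, and its proof uses only that the new backup is at most $\ell$ and at most $c(s,j)$.

**Lemma 2.** *For every $\varepsilon>0$, a fractional extension of $X$ can be rounded in polynomial time to a random set $O$ such that*

1. $\mathbb E f(O)\le\sum_if_iv_i$;
2. $\sum_s\mathbb E\,c(s,X\cup O)\le\sum_s\big(\langle d\rangle+(2/e+\varepsilon)V\big)$;
3. $\Pr(O\cap T=\emptyset)\le1/(1+v(T))$ *for every $T\subseteq F$.*

*Proof.* Start with $\ell=r$. Apply Lemma 1 while $Y\ge1$, each time taking $\theta$ to be the $V$-weighted mean of the masses $\nu$ (arbitrary if every $V$ is zero). There are at most $|F|$ steps. When $Y<1$, open at most one more facility, choosing $i$ with probability $v_i$.

In each step, the probability of opening $i$ equals the expected decrease of $v_i$. This gives claim 1.

The choice of $\theta$ makes the terms in $K$ cancel when summed over customers. It also minimizes the total potential over $\theta$, because tangents lie above $\mathcal A$. Updating $\theta$ thus costs nothing. The initial total potential is at most $\sum_s(\langle d\rangle+2V/e)$. When $Y<1$, a customer's expected final distance is at most $V+(1-\nu)\ell$, which is at most its potential. Taking $\eta=\varepsilon/(2|F|)$ gives claim 2.

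For claim 3, track the quantity that equals $1/(1+v(T))$ until a facility of $T$ opens, and 0 afterwards. Let $z$ be the current value of $v(T)$, and let $\Delta_j\le z$ be its decrease when $j$ opens. Then $\sum_jv_j\Delta_j=z$. Opening $j\in T$ lowers the quantity by $1/(1+z)$. Opening $j\notin T$ raises it by at most $\Delta_j/(1+z)$. Its expectation therefore never increases. The last step misses $T$ with probability $1-z\le1/(1+z)$. □

Let $\tau=1/\Gamma$ and $\lambda=\Gamma-1$. For a customer, let $m$ be the least $z$ with $t(z)\ge\tau$. Let $m_1$ be the mean distance of its nearest mass $\tau$, and $m_2$ that of the remaining mass. Thus $m_1\le m\le m_2$.

If $\chi$ is convex on $[0,1]$ and $\chi(1)=0$, then
$$\int_0^\infty\chi(t(z))\,dz\le\chi(0)\langle d\rangle-\sigma(m_2-m_1),\qquad\text{where }\sigma=\chi(0)(1-\tau)-\chi(\tau). \tag{4}$$
Indeed, $\chi(0)(1-t)-\chi(t)$ is concave and vanishes at 0 and 1. It is thus at least $\sigma\min\{t/\tau,(1-t)/(1-\tau)\}$. At $t=t(z)$, this minimum integrates to $m_2-m_1$.

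We apply (4) to
$$\chi_1(t)=\frac{e^{-\lambda t}-e^{-\lambda}}{1+t}\qquad\text{and}\qquad \chi_2(t)=e^{-\Gamma t}-q .$$
The first is convex as a product of nonnegative, decreasing, convex functions. Their constants satisfy $\sigma_1>0.042$ and $\sigma_2>0.088$.

**Proposition 2.** [Iterative Rounding] *A fractional extension of $X$ can be rounded with expected additional fixed cost at most $\Gamma\sum_if_iv_i$ and expected connection cost at most*
$$\sum_s\big(\langle d\rangle+(2q+\varepsilon)V-\sigma_1(m_2-m_1)\big).$$

*Proof.* Open $X$, the set $O$ of Lemma 2, and an independent sample of the original $v$ at rate $\lambda$. The bound on fixed costs is immediate.

Fix a customer and put $L=c(s,X\cup O)$. Lay out its assignment on $[0,1]$ in order of distance, with the mass sent to $X$ last. Since $\xi\le v$, the sample can be coupled with a Poisson process of rate $\lambda$ on $[0,1]$, independent of $O$, in which every arrival marks an open facility.

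With probability $e^{-\lambda}$ there is no arrival, and the customer pays at most $L$. The event that there is an arrival and the customer still pays more than $z$ has probability at most
$$(e^{-\lambda t(z)}-e^{-\lambda})\Pr(L>z)\le\chi_1(t(z)).$$
This uses claim 3 for $z<r$, and both sides vanish for $z\ge r$. By (4), the expected payment is at most
$$e^{-\lambda}\,\mathbb EL+(1-e^{-\lambda})\langle d\rangle-\sigma_1(m_2-m_1).$$
Sum over customers, and use claim 2 and $e^{-\lambda}/e=q$. □

The second rounding is the clustering of Chudak and Shmoys [7], with the backup bound of Byrka and Aardal [4]. A proof is included because the assignments here are partial.

**Proposition 3.** [Cluster Rounding] *A fractional extension of $X$ can be rounded with expected additional fixed cost at most $\Gamma\sum_if_iv_i$, so that each customer pays in expectation at most*
$$(1-q)\langle d\rangle+q\min(r,M)-\sigma_2(m_2-m_1),\qquad\text{where } M=m_1+m+m_2 .$$

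*Proof.* Represent facility $i$ by an interval of length $\Gamma v_i$, of which a customer *owns* the initial part of length $\Gamma\xi_i$. If $\nu\ge\tau$, the customer's *core* is the nearest unit measure of the points it owns. Scan these customers by increasing $m+m_1$, and select each core that is disjoint from those already selected.

Choose one uniform point in each selected core, and a Poisson process of rate 1 on the remaining points, all independently. Open $X$ and the facilities of the chosen points. The bound on fixed costs follows. Moreover, a set of measure $z$ contains no chosen point with probability at most $e^{-z}$.

We claim that the expected payment is at most $\int_0^{\min(r,M)}e^{-\Gamma t(z)}dz$. This integral is at most $q\min(r,M)+\int_0^\infty\chi_2(t(z))\,dz$, so (4) then completes the proof.

The claim is clear when $r\le M$, because $X$ is open. Suppose that $M<r$. Then $s$ has a core, which meets the selected core $C$ of some customer $s'$ with $m'+m_1'\le m+m_1$. In particular, $c(s,s')\le m+m'$.

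Let $N$ be the set of points owned by $s$ within distance $M$. Conditioned on $N$ containing no chosen point, the point chosen in $C$ is uniform on $C\setminus N$. It thus suffices to show that the mean distance from $s$ to $C\setminus N$ is at most $M$ whenever this set has positive measure.

If $c(s,s')\le m_2+m_1'$, every point of $C$ is within $m_2+m_1'+m'\le M$ of $s$. Otherwise, put
$$G(i)=c(s',i)-m_1'-(m_2-m).$$
Then $\int_CG=-(m_2-m)$, and the triangle inequality gives $G(i)\ge m-c(s,i)$. Since $\Gamma<2$,
$$\int_{C\cap N}G\ \ge\ -\Gamma\,\langle(d-m)^+\rangle=-(\Gamma-1)(m_2-m)\ \ge\ \int_CG .$$
Hence $\int_{C\setminus N}G\le0$. The mean distance from $s$ to $C\setminus N$ is therefore at most $c(s,s')+m_1'+m_2-m\le M$. □

Algorithm Rebuild finds the fractional extension of $X$ that minimizes $\Gamma\sum_if_iv_i+\sum_s\langle\psi(d)\rangle$, where
$$\psi(d)=(1-w)\big(d+2qd\,[d<r]\big)+w\big((1-q)d+q\,g(d)\big).$$
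It applies cluster rounding with probability $w$, and iterative rounding otherwise.

**Proposition 4.** [Rebuilding] *The expected cost of Rebuild is at most*
$$f(X)+\Gamma f(B')+\sum_s\psi(b)+O(\varepsilon)W(B).$$

*Proof.* We first show that every customer satisfies
$$\min(r,M)\le\langle g(d)\rangle+1.2\,(m_2-m_1). \tag{5}$$
If $m\le r-2a$, then $g(d)\ge3\min(d,m)$, so $\langle g(d)\rangle\ge3\tau m_1+3(1-\tau)m$. Since $3\tau-1<1.2$, the right side of (5) is at least
$$3\tau m_1+3(1-\tau)m+(3\tau-1)(m-m_1)+(m_2-m)=M .$$
If $m>r-2a$, then $g(d)\ge\min(d+2a,r)\ge r-(m-d)^+$. Hence $\langle g(d)\rangle\ge r-\tau(m-m_1)$, and (5) follows again.

Since $w<0.16$ and $q<0.254$,
$$\frac{(1-w)\sigma_1+w\sigma_2}{wq}>\frac{5.25\cdot0.042+0.088}{0.254}>1.2 .$$
Now combine Propositions 2 and 3 with (5), noting that $V=\langle d\,[d<r]\rangle$. The expected cost is at most $f(X)$ plus $1+\varepsilon$ times the value of the linear program. That value is at most $\Gamma f(B')+\sum_s\psi(b)$. This is $O(W(B))$, because $g(b)\le3b+2a$ and $\sum_sa\le W(B)$. □

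**The Sub-Optimality Approximation Algorithm** Return the cheapest of $X$, $A\cup X$, Rebuild, and $\mathrm{Drop}(p)$ for $p$ in a grid of spacing $\varepsilon$ on $[q,1]$.

**Theorem 1.** [Opening in Polynomial Time] *For every fixed $\varepsilon>0$, the opening problem has a randomized polynomial-time algorithm of expected ratio at most $\beta^*+\varepsilon$.*

*Proof.* For $0<\kappa\le\kappa_2$, let
$$p(\kappa)=\min\{1,\ \max\{q,\ w/\kappa^2\}\}.$$
Its breakpoints are $u\kappa_1$ and $\kappa_1$. For $0<k\le\kappa_2$,
$$\int_k^{\kappa_2}p\le w\,(1/k-1). \tag{6}$$
Indeed, equality holds on $[u\kappa_1,\kappa_1]$, because $q(\kappa_2-\kappa_1)=w(1/\kappa_1-1)$. For smaller $k$, use $p\le w/\kappa^2$. For larger $k$, the left side is the tangent at $\kappa_1$ to the convex right side. Direct integration also gives
$$\frac12\int_0^{\kappa_2}(1-p)=\frac{\kappa_2-2u\kappa_1+w}2=w,\qquad \frac12\int_0^{\kappa_2}\ln\frac1p=\frac{\kappa_2\Gamma}2-\kappa_1(1-u). \tag{7}$$

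Let $\mathcal E$ be the expected cost of the output minus $W(B)$. Add the following upper bounds on $\mathcal E$:

- inequality (2), with weight 1;
- the bound from Proposition 4, with weight $1/(2q)$;
- the bound from Proposition 1 for $\kappa$ and $p(\kappa)$, with weight $d\kappa/2$ over $(0,\kappa_2]$.

The total weight is $\Lambda$. Moving $p(\kappa)$ to the grid changes the third bound by $O(\varepsilon)\big(f(B')+\sum_s(a+b)\big)=O(\varepsilon)W(B)$.

In the sum, $f(X)$ has coefficient 1. By (1) and (7), so does $f(B')$. We show that each customer contributes at most $b$.

Suppose that $b<r$. Inequality (2) contributes at most 0, and Rebuild contributes
$$\frac{\psi(b)-b}{2q}=b-\frac w2\big(3b-g(b)\big).$$
For Drop, use (7), and use (6) with $k=(r-a)/(a+b)$ when $0<r-a\le\kappa_2(a+b)$. Its contribution is at most
$$w(\hat b-a)+\frac w2(b+2a-r)^+ .$$
By (3), this equals $\frac w2(3b-g(b))$, so the total is at most $b$.

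Suppose that $b=r$. Rebuild contributes $w\delta$, and Drop contributes at most $D/2\le(r+a)/2$. Since $w\delta\le(r-a)^+/2$, the total is at most
$$-(a-r)^++\frac{(r-a)^+}2+\frac{r+a}2\le r .$$

Hence $\Lambda\mathcal E\le(1+O(\varepsilon))W(B)$. Rescaling $\varepsilon$ proves the theorem. □

## 5 Linear-Time Repairs

The repairs in [3] are much faster than solving a linear program. This section treats that regime, assuming that $A$ comes with its assignment of customers.

**Theorem 2.** [Linear-Time Repairs] *With arbitrary fixed costs, opening one facility has a $3/2$-approximation and closing one facility has a 3-approximation. Both are deterministic and take time $O(|S|+|F|)$.*

*Proof.* To open $x$, return the better of $\{x\}$ and $\mathrm{Drop}(1)$. The latter needs no linear program or sampling. Each customer uses $x$, or its old facility if that is kept and nearer. The cost of this assignment obeys both the bound in (2) and Proposition 1.

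Average Proposition 1 over $\kappa$ uniform in $[0,2]$. A customer with $b=r$ contributes at most $D/2\le(a+b)/2$. A customer with $b<r$ contributes either 0 or $(a+b)k(2-k)/2\le(a+b)/2$, where $k=(r-a)/(a+b)$. Adding (2), the excess $\mathcal E$ over $W(B)$ satisfies
$$2\mathcal E\le f(X)+\sum_sb+\sum_{s:\,b<r}(a-b)^+ .$$
The last sum is at most $f(B')$, since $W(A)\le W(A\cup B')$. Thus $2\mathcal E\le W(B)$.

To close a facility $x$ that serves $n_x$ customers, move them to the facility $i\ne x$ minimizing $f_i+n_xc(x,i)$. Let $B$ now be an optimal solution avoiding $x$. Its facility nearest to $x$ is at distance at most $a+b$ from $x$, for each of these customers. The cost thus grows by at most $W(A)+W(B)$, and the result costs at most $3W(B)$. □

## 6 Hardness of Sub-Optimality Approximations

The hardness proofs in [3] plant an optimal solution that reveals nothing. For opening, the planted solution also has to become poor once $X$ is open, although all its facilities remain available. The construction below places customers midway between a planted facility and a forced one. These customers justify the planted facility only while the forced one is closed.

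The rest of the instance is the coverage gadget of Guha and Khuller [10]. We use Feige's coverage gap [8] in its regular form.

**Lemma 3** ([8, 9]). *Fix $\varepsilon>0$. Given $n$ elements, an integer $k$, and a family of sets each of size $n/k$, it is NP-hard to distinguish between:*

- *(Yes) Some $k$ sets cover all elements.*
- *(No) For every $j$, any $j$ sets leave at least $(e^{-j/k}-\varepsilon)n$ elements uncovered.*

In [9] the bound is written as $(1-1/k)^j-\varepsilon$, for $j$ up to any fixed multiple of $k$. The form above follows, since bounded $k$ can be handled by enumeration and the claim is vacuous for $j\ge k\ln(1/\varepsilon)$.

**Theorem 3.** [Hardness of Opening] *For every $\beta<\beta^*$ there is an integer $N$ such that the following holds. Given an instance, an optimal solution $A$, and a set $X$ of $N$ facilities, it is NP-hard to distinguish $W(B)=W(A)$ from $W(B)>\max(1,\beta)\,W(A)$. One may take $N=1$ whenever*
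$$\beta<\frac{15+23\ln2}{15+13\ln2}=1.2886\ldots$$

*Proof.* **Parameters.** Let $\varphi=2u^2$. Divide $[u,1]$ into $N$ equal intervals $[\eta_{j-1},\eta_j]$ with midpoints $\bar\eta_j$. Put
$$\rho_j=\kappa_1\bar\eta_j,\qquad D_j=\frac{4\rho_j}{1+\rho_j},\qquad H_j=4-D_j,\qquad h_j=3-D_j,$$
$$\theta_j=\Big(\frac1{\kappa_1}+\bar\eta_j\Big)(\eta_j-\eta_{j-1}),\qquad t_j=2\varphi\ln\frac{\eta_j}{\eta_{j-1}} .$$
Since $\rho_j<1$, we have $1<h_j<3$. The definition of $\kappa_1$ gives
$$\sum_j\theta_j=1,\qquad \theta_jD_j=2\eta_j^2-2\eta_{j-1}^2,\qquad \sum_j\theta_jh_j=1+\varphi .$$

The number $t_j$ is the integral of $\varphi/z$ over $[2\eta_{j-1}^2,2\eta_j^2]$. These intervals partition $[\varphi,2]$, and $\varphi/z$ is decreasing. Hence every set $Z$ of indices satisfies
$$\sum_{j\in Z}t_j\le\varphi\ln\Big(1+\frac{\Delta_Z}\varphi\Big),\qquad\text{where }\Delta_Z=\sum_{j\in Z}\theta_jD_j . \tag{8}$$

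**The instance.** Customers are weighted for now. Each set from Lemma 3 becomes a facility of cost $\varphi/k$. For each $j$, add:

- two facilities $x_j$ and $y_j$, each of cost $t_j$;
- a *middle customer* of weight $t_j/H_j$, joined to both by edges of length $D_j/2$;
- for each element, an *element customer* of weight $\theta_j/n$, joined to $y_j$ by an edge of length $h_j$, and to each set containing the element by an edge of length 1.

Distances are shortest-path lengths. An element customer is at distance at least 3 from every facility not adjacent to it. Middle customer $j$ is at distance at least $D_j/2+H_j$ from every facility other than $x_j$ and $y_j$.

Let $X=\{x_1,\dots,x_N\}$ and $A=\{y_1,\dots,y_N\}$. With $T=\sum_jt_j$ and $R=\sum_jt_j\rho_j/2$, we have
$$W(A)=1+\varphi+T+R .$$

**$A$ is optimal.** Consider any solution. Middle customer $j$ and the fixed costs of $x_j$ and $y_j$ together account for at least $t_j+t_j\rho_j/2$, whether or not one of the two is open.

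Suppose that the open sets cover a fraction $z$ of the elements. They cost at least $\varphi z$, because each has size $n/k$. The element customers pay at least $z+(1-z)(1+\varphi)$. These two amounts sum to $1+\varphi$, so the solution costs at least $W(A)$.

**Yes instances.** The set $X$ together with a cover by $k$ sets costs exactly $W(A)$.

**No instances.** Consider a solution containing $X$ that opens $\gamma k$ sets. Let $Z$ index the closed facilities $y_j$. An uncovered element customer of type $j$ is at distance at least $h_j$ from the solution, and at least 3 if $j\in Z$. Since $\varphi+\Delta_Z\le2$, the sets and element customers together cost at least
$$\varphi\gamma+1+e^{-\gamma}(\varphi+\Delta_Z)-2\varepsilon\ \ge\ 1+\varphi+\varphi\ln\Big(1+\frac{\Delta_Z}\varphi\Big)-2\varepsilon ,$$
by minimizing over $\gamma$. The remaining costs are at least $T+R+\sum_{j\notin Z}t_j$. By (8), the total is at least $W(A)+T-2\varepsilon$.

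**The gap.** We have $T=\varphi\Gamma$, and $R\to\varphi\kappa_1(1-u)$ as $N\to\infty$. By (1),
$$\frac{W(A)}T\ \longrightarrow\ 1+\frac{\frac1{2q}+1+\kappa_1(1-u)}\Gamma=\Lambda .$$
The gap therefore approaches $1+1/\Lambda=\beta^*$.

Equation (1) was used only for this limit. For a single facility, take $N=1$ and $u=1/2$ instead. Then $\kappa_1=4/5$, $\varphi=1/2$, $T=\ln2$, and $R=0.3\ln2$, which gives the stated ratio.

Finally, replace $u$ by a nearby rational and round each $t_j$ down to a nearby rational. The identities for $\theta_j$ and inequality (8) remain valid, and the gap changes arbitrarily little. Scaling all weights and fixed costs by a suitable constant multiple of $n$ makes the weights integers of size $O(n)$. Each weighted customer can then be replaced by coincident unit customers. □

By Markov's inequality, an algorithm whose expected ratio is a constant below $\beta^*$ would recognize the Yes instances with constant probability and one-sided error. So, unless $\mathrm{NP}=\mathrm{RP}$, the infimum of randomized polynomial-time ratios for the opening problem is exactly $\beta^*$.

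The second lower bound needs no complexity assumption. It hides one useful facility for each customer, in the spirit of the query lower bounds of [2].

**Theorem 4.** [Hardness of Fast Repairs] *No randomized algorithm that reads $o(|S||F|)$ distances has a constant expected ratio below $3/2$ for opening one facility, or below 3 for closing one. This holds even if it is given $A$ and its assignment.*

*Proof.* Let $1/\varepsilon$ be an integer. Take two groups $S_1$ and $S_2$ of $n$ customers each, two facilities $x$ and $y$ of cost $2n$, and $m=n/\varepsilon^2$ *small* facilities of cost $\varepsilon$.

Facility $y$ is at distance 1 from all customers, and $x$ is at distance 1 from $S_2$. Each customer of $S_1$ is also at distance 1 from a *secret* small facility, chosen uniformly and independently. All other customer-facility distances are 3, and all remaining distances are 2. This is a metric.

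The solution $A=\{y\}$ costs $4n$. It is optimal, since $S_1$ always pays at least $n$, while $S_2$ and the fixed costs of $x$ and $y$ account for at least $3n$. Opening $x$ and the secret facilities costs at most $(4+\varepsilon)n$.

Suppose that $x$ is forced open and the algorithm makes at most $\varepsilon nm$ queries. If it opens $y$, or more than $2n/\varepsilon$ small facilities, it pays at least $6n$. Otherwise, let it also query all pairs between $S_1$ and its open small facilities. It then pays at least $6n-2J$, where $J$ is the number of customers whose secret is found.

There are at most $3\varepsilon nm$ queries in total, which we may assume distinct. At most $6\varepsilon n$ customers receive more than $m/2$ of them. Each of a customer's first $m/2$ queries finds its secret with conditional probability at most $2/m$. Hence $\mathbb EJ\le12\varepsilon n$, and some choice of secrets gives expected ratio at least $(6-24\varepsilon)/(4+\varepsilon)$.

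For closing, delete $x$ and $S_2$, make $y$ free, and forbid it. The new optimum is at most $(1+\varepsilon)n$. The same count shows that the algorithm pays at least $(3-24\varepsilon)n$ in expectation. Letting $\varepsilon\to0$ proves both claims. □

## 7 Conclusion

Constant-factor sub-optimality approximations extend to facility location with non-uniform fixed costs, and this paper determined their limits. Unless $\mathrm{NP}=\mathrm{RP}$, the randomized polynomial-time threshold for forcing a set of facilities open is $\beta^*=1.2896\ldots$. With $o(|S||F|)$ distance queries, the thresholds for opening and closing one facility are $3/2$ and 3. For a single forced opening in polynomial time, a gap of less than $0.001$ remains. It is also open whether Theorem 1 can be derandomized, and how the threshold changes when the given solution is only $\alpha$-approximate.

## References

1. G. Ausiello, V. Bonifaci, and B. Escoffier. Complexity and Approximation in Reoptimization. Cahier du LAMSADE 281, 2008.
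2. M. Bădoiu, A. Czumaj, P. Indyk, and C. Sohler. Facility Location in Sublinear Time. In *ICALP*, 2005.
3. R. Bent, I. Katriel, and P. Van Hentenryck. Sub-Optimality Approximations. In *CP*, 2005.
4. J. Byrka and K. Aardal. An Optimal Bifactor Approximation Algorithm for the Metric Uncapacitated Facility Location Problem. *SIAM Journal on Computing*, 39(6), 2010.
5. J. Byrka, Y. Guo, Y. S. Hu, S. Li, Y. Shin, P. Vajanopath, C. Wan, and Z. Wang. Iterative Randomized Rounding for $k$-Median in General and Euclidean Metrics. arXiv:2610.31229, 2026.
6. M. Charikar and S. Guha. Improved Combinatorial Algorithms for the Facility Location and $k$-Median Problems. In *FOCS*, 1999.
7. F. Chudak and D. Shmoys. Improved Approximation Algorithms for the Uncapacitated Facility Location Problem. *SIAM Journal on Computing*, 33(1), 2003.
8. U. Feige. A Threshold of $\ln n$ for Approximating Set Cover. *Journal of the ACM*, 45(4), 1998.
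9. U. Feige, L. Lovász, and P. Tetali. Approximating Min Sum Set Cover. *Algorithmica*, 40(4), 2004.
10. S. Guha and S. Khuller. Greedy Strikes Back: Improved Facility Location Algorithms. *Journal of Algorithms*, 31(1), 1999.
11. M. Hajiaghayi, M. Mahdian, and V. Mirrokni. Metric Facility Location at the Approximation Threshold. arXiv:2611.35229, 2026.
12. S. Li. A 1.488 Approximation Algorithm for the Uncapacitated Facility Location Problem. *Information and Computation*, 222, 2013.
13. OpenAI. The Approximation Threshold for Metric $k$-Median. Preprint, github.com/openai/math, 2026.
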